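# Size-Independent Conditions for Over-the-Air Formation Control of Unicycles on Fixed Networks, with Exact Thresholds under Cubic Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when sampled over-the-air formation control works for teams of every size. We consider periodic updates with interval $T$ and a constant, unknown channel matrix with positive self-weights and a rooted directed graph. The agents are the unicycles simulated by Epp, Molinari and Raisch, with longitudinal gain $K_v$ and angular gain $K_\omega$, and with an optional cubic steering term. If every agent has $K_\omega\ge 3.5K_v$, the formation is reached globally and exponentially on every such network and for every $T$. With a cubic coefficient of at least $3K_v$, the condition $K_\omega>2K_v$ suffices. The constant two is optimal: if $K_\omega<2K_v$, then for every $T$ some directed ring has a diverging solution. When the self-weights are at least $h>0$, a longer interval can compensate for slow steering. For $K_\omega<2K_v$, $K_vT\le1$ and a sufficiently large cubic coefficient, the exact threshold is $T^*=K_v^{-1}\ln[(1-h)(2K_v-K_\omega)/(hK_\omega)]$.

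## I. Introduction

In consensus-based formation control, mobile agents agree on a common point and take up prescribed offsets from it. Over-the-air (OTA) computation is attractive for this task in large teams. All agents transmit at once, and each receives a weighted average of its neighbors' signals, so the number of channel uses per update does not grow with the team [1], [2]. The weights are set by the wireless channel and are unknown.

Between updates, each agent steers toward the reference it last received. Convergence is known for agents that move on straight lines [2], and for non-holonomic agents whose updates are sufficiently far apart [3]. Epp, Molinari and Raisch [1] extended both results to heterogeneous agents. Their conditions require either a long update interval or a motion that ends close to the segment from the agent to its reference. Both conditions involve the mixing constants of the network, and on rings they become more demanding without bound as agents are added.

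The simulations in [1] suggest that the two remedies are interchangeable. A ring of slowly turning unicycles diverges, and convergence is restored either by turning faster or by communicating less often. We ask whether these remedies remain interchangeable for teams of arbitrary size, and how much waiting compensates for a given lack of steering.

Related results on unicycles concern continuous measurements. Rendezvous on fixed rooted digraphs was achieved by time-varying feedback in [4]. It was achieved by smooth time-invariant feedback in [5], with an angular gain above a threshold that is constructed from the graph. For cyclic pursuit, Marshall, Broucke and Francis [6] showed that a ratio of gains separates shrinking from expanding regular polygons. Our divergence proof uses a sampled version of such solutions. The network step of our convergence proof follows the theory of passivity-short agents [7], [8], in which each agent's passivity deficit is weighed against its in-degree. The main work here is to bound that deficit for a sampled unicycle, globally in the state and, under cubic steering, with the optimal constant.

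The answer is expressed by the inequality

$$
(1-h_{ii})\Big[1+\Big(\frac{2K_{v,i}}{K_{\omega,i}}-1\Big)e^{-K_{v,i}T}\Big]<1, \tag{1}
$$

which contains only the update interval $T$ and the gains and self-weight $h_{ii}$ of agent $i$. For periodic updates on constant rooted networks with positive self-weights, we prove the following.

- If (1) is strictly reversed for identical agents, all sufficiently large directed rings with that self-weight have diverging solutions. This holds for the controller of [1], with or without an added cubic steering term.
- If (1) holds for every agent, $K_{v,i}T\le1$, and the cubic term is large enough, the formation is reached on every network.
- The formation is reached on every network and for every $T>0$ if $K_{\omega,i}>2K_{v,i}$ and the cubic coefficient is at least $3K_{v,i}$. For the unmodified controller of [1], the same holds if $K_{\omega,i}\ge3.5K_{v,i}$.

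Thus a fixed gain ratio removes the communication-rate condition for all team sizes. In contrast, no update interval compensates for a ratio below two unless the self-weights are bounded away from zero. The convergence results persist under sufficiently small or slow channel variations. Unlike those in [1], they do not cover arbitrary switching.

Sections II–IV describe the agents, the channel and the controller. Section V contains the results and their proofs. Section VI compares them with [1], and Section VII concludes.

### Notation

We identify the plane with $\mathbb C$, write $\mathrm j$ for the imaginary unit, and set $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the maximum absolute row sum of a matrix. The disagreement of $p\in\mathbb C^n$ is $\Delta(p)=\max_{i,l}|p_i-p_l|$.

The graph of a nonnegative matrix $H=(h_{il})$ has an arc from $l$ to $i$ if $h_{il}>0$. A *root* is a node from which all nodes can be reached, and a graph with a root is *rooted*.

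## II. Preliminaries

We consider dynamically independent agents $i=1,\dots,n$ with states $x_i$ and positions $p_i\in\mathbb C$. They communicate at the instants $t_k=kT$, and a subscript $k$ denotes a value at $t_k$. Our first theorem allows general agent dynamics. The others concern unicycles,

$$
\dot p_i=v_ie^{\mathrm j\theta_i},\qquad \dot\theta_i=\omega_i .
$$

The formation is given by offsets $d_i\in\mathbb C$, and we write $\tilde p_i=p_i-d_i$.

**Definition 1.** The formation is *achieved exponentially* if there are $C>0$ and $\varrho\in(0,1)$ such that, for every initial state, $\Delta(\tilde p_k)\le C\varrho^k\Delta(\tilde p_0)$ for all $k$, and all $\tilde p_i(t)$ converge to one common point.

## III. Communication Model

We use the protocol of [1], [2]. At time $t_k$, every agent broadcasts $\tilde p_{i,k}$ and the constant $1$. Dividing the two superimposed signals, agent $i$ obtains

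$$
\sum_l h_{il,k}\,\tilde p_{l,k},\qquad h_{il,k}=\frac{\xi_{il,k}}{\sum_{l'}\xi_{il',k}},
$$

where the channel coefficients $\xi_{il,k}\ge0$ are unknown and $\xi_{ii,k}>0$. The matrix $H_k=(h_{il,k})$ is row-stochastic.

**Definition 2.** A matrix $H$ is *admissible* if it is row-stochastic, has a positive diagonal, and has a rooted graph.

For a constant sequence $H_k=H$, this is the connectivity assumption of [1].

We need three standard facts about an admissible matrix [9]. Let $\mathcal R$ be its set of roots, which is strongly connected, and let $\mathcal F$ be the set of remaining nodes.

1. The kernel of $H-I$ is spanned by $\mathbf 1$.
2. There is a vector $\zeta\ge0$ with $\zeta^\top H=\zeta^\top$ whose support is $\mathcal R$.
3. The block $H_{\mathcal{FF}}$ has spectral radius less than one. Hence $y^\top=\mathbf 1^\top(I-H_{\mathcal{FF}})^{-1}$ is positive. We extend $y$ by zero on $\mathcal R$.

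## IV. Control Strategy

### Jump Dynamics

At time $t_k$, agent $i$ sets its reference to $r_{i,k^+}=d_i+\sum_lh_{il,k}\tilde p_{l,k}$ and keeps it until $t_{k+1}$. The state $x_i$ does not jump. The tracking errors $w_{i,k}=r_{i,k^+}-p_{i,k}$ satisfy

$$
w_k=(H_k-I)\tilde p_k. \tag{2}
$$

### Flow Dynamics

For a unicycle, write $r_{i,k^+}-p_i(t)=\rho_ie^{\mathrm j(\theta_i+\alpha_i)}$ with $\rho_i\ge0$ and heading error $\alpha_i\in(-\pi,\pi]$. The inputs are

$$
v_i=K_{v,i}\rho_i\cos\alpha_i,\qquad \omega_i=K_{\omega,i}\alpha_i+M_iK_{v,i}\alpha_i^3, \tag{3}
$$

where $K_{v,i},K_{\omega,i}>0$ and $M_i\ge0$. An agent with $\rho_i=0$ rests. For $M_i=0$, this is the controller of [1, Sec. VI], where $\alpha_i$ is defined with the opposite sign.

Consider one unicycle on one flow interval and drop the indices. We measure time from the start of the interval in units of $1/K_v$ and set

$$
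\kappa=K_\omega/K_v,\qquad \tau=K_vT,\qquad J(t)=\int_0^te^{(1-\kappa)t'}dt'.
$$

Let $z(t)=e^{t}(r-p(t))$ be the rescaled tracking error. Its component perpendicular to the heading is $b=\operatorname{Im}(e^{-\mathrm j\theta}z)=|z|\sin\alpha$. On $[0,\tau]$, the controller (3) gives

$$
\begin{aligned}
\dot z&=(\sin^2\alpha+\mathrm j\sin\alpha\cos\alpha)\,z=\mathrm j\,b\,e^{\mathrm j\theta},\\
\dot\theta&=\kappa\alpha+M\alpha^3,\\
\dot\alpha&=F(\alpha):=\sin\alpha\cos\alpha-\kappa\alpha-M\alpha^3 .
\end{aligned} \tag{4}
$$

Since $F$ is odd and $F(\pi)<0$, the heading error keeps its sign and does not wrap within an interval.

## V. Convergence Analysis

We first give a convergence condition for general agents that can be checked one agent at a time. We then verify it for unicycles and show that the resulting thresholds cannot be lowered.

### General Convergence Condition

An agent that covers the fraction $1-q$ of the straight segment to its reference turns the tracking error $w$ into $qw$. For a general agent, we write the remaining error as $q(w+\eta)$. The next definition asks that the deviation $\eta$ be paid for by a decrease in a measure $m$ of misalignment.

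**Definition 3.** Let $q\in(0,1)$ and $\nu\in(0,1]$. An agent is *$(q,\nu)$-aligning* if there are constants $c\in(0,1)$ and $\varepsilon,C_0>0$, and a function $m(x,w)\ge0$, with the following properties.

1. For every state $x$, the function $m(x,\cdot)$ is 1-Lipschitz on $\mathbb C$, and $m(x,0)=0$.
2. Consider any flow interval with any reference $r$. Denote the initial state and position by $x,p$ and the final ones by $x^+,p^+$. Put $w=r-p$ and $\eta=(r-p^+)/q-w$. Then $|r-p(t)|\le C_0|w|$ throughout the interval, and

$$
\frac{(1+\varepsilon)\nu^2|\eta|^2}{c}+\frac{m(x^+,w+\nu\eta)^2}{1-c}\le m(x,w)^2. \tag{5}
$$

The *deficit* of such an agent is $\Gamma=1-q+q/\nu$.

For example, the single integrator $\dot p=\lambda(r-p)$ is $(e^{-\lambda T},1)$-aligning with $m=0$.

For an aligning agent, let $\eta_k$ be the deviation on the $k$-th interval, and define

$$
\delta_k=p_{k+1}-p_k=(1-q)w_k-q\eta_k,\qquad g_k=w_{k+1}-w_k. \tag{6}
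$$

Property 1 gives $m(x,w)\le|w|$, so (5) implies $|\eta_k|\le|w_k|/\nu$.

**Lemma 1.** *For a $(q,\nu)$-aligning agent and any sequence of references, the quantity $S_k=(1-q)|w_k|^2+(qc/\nu)\,m(x_k,w_k)^2$ satisfies*

$$
S_{k+1}-S_k\le2\langle\delta_k,g_k\rangle+\Gamma|g_k|^2-\varepsilon q\nu|\eta_k|^2. \tag{7}
$$

*Proof.* Write $m_k=m(x_k,w_k)$. The Lipschitz property gives

$$
m_{k+1}\le m(x_{k+1},w_k+\nu\eta_k)+|g_k-\nu\eta_k|.
$$

Using $(X+Y)^2\le X^2/(1-c)+Y^2/c$ and then (5), we obtain

$$
\begin{aligned}
c(m_{k+1}^2-m_k^2)&\le|g_k-\nu\eta_k|^2-(1+\varepsilon)\nu^2|\eta_k|^2\\
&=|g_k|^2-2\nu\langle\eta_k,g_k\rangle-\varepsilon\nu^2|\eta_k|^2 .
\end{aligned}
$$

Multiply this by $q/\nu$ and add $1-q$ times the identity $|w_{k+1}|^2-|w_k|^2=2\langle w_k,g_k\rangle+|g_k|^2$. By (6), the result is (7). ∎

**Theorem 1.** *Let $H$ be admissible. Suppose that each agent $i$ is $(q_i,\nu_i)$-aligning, with a deficit satisfying $(1-h_{ii})\Gamma_i<1$. Then the formation is achieved exponentially for $H_k=H$. Moreover, there is $\vartheta>0$ such that this holds, with common constants $C$ and $\varrho$, for all row-stochastic sequences with $\sup_k\|H_k-H\|\le\vartheta$.*

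*Proof.* We first find weights that make the sum of the right-hand sides of (7) negative definite. Consider the space

$$
\mathcal X=\{(w,\eta)\in\mathbb C^n\times\mathbb C^n:\ \zeta^\top w=0\}.
$$

On $\mathcal X$, set $\delta_i=(1-q_i)w_i-q_i\eta_i$ and $g=(H-I)\delta$, and define the quadratic forms

$$
\Phi_i(w,\eta)=2\langle\delta_i,g_i\rangle+\Gamma_i|g_i|^2-\varepsilon_i'|\eta_i|^2,\qquad \varepsilon_i'=\varepsilon_iq_i\nu_i .
$$

Let $U_i=\sum_lh_{il}|\delta_l-\delta_i|^2$. Since $g_i=\sum_{l\ne i}h_{il}(\delta_l-\delta_i)$, expanding the squares and applying the Cauchy–Schwarz inequality give

$$
2\langle\delta_i,g_i\rangle=\sum_lh_{il}|\delta_l|^2-|\delta_i|^2-U_i,\qquad |g_i|^2\le(1-h_{ii})U_i .
$$

With $\gamma_i=1-(1-h_{ii})\Gamma_i>0$, it follows that

$$
\Phi_i\le\sum_lh_{il}|\delta_l|^2-|\delta_i|^2-\gamma_iU_i-\varepsilon_i'|\eta_i|^2. \tag{8}
$$

Summing (8) with the weights $\zeta_i$ yields

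$$
\Phi^\zeta:=\sum_i\zeta_i\Phi_i\le-\sum_{i\in\mathcal R}\zeta_i\big(\gamma_iU_i+\varepsilon_i'|\eta_i|^2\big)\le0 .
$$

Suppose that $\Phi^\zeta(w,\eta)=0$. Then $\eta_i=0$ on $\mathcal R$, and by strong connectivity $\delta_i$ takes a common value $\bar\delta$ on $\mathcal R$. Hence $w_i=\bar\delta/(1-q_i)$ on $\mathcal R$, and $\zeta^\top w=0$ forces $\bar\delta=0$. At such a point, (8) and the definition of $y$ give

$$
\Phi^y:=\sum_iy_i\Phi_i\le-\sum_{i\in\mathcal F}\big(|\delta_i|^2+y_i\varepsilon_i'|\eta_i|^2\big),
$$

which is negative unless $(w,\eta)=0$.

Thus $\Phi^\zeta$ is negative on the compact part of the unit sphere of $\mathcal X$ where $\Phi^y\ge0$. Consequently, $\Phi=\Phi^\zeta+\sigma\Phi^y$ is negative definite on $\mathcal X$ for some small $\sigma>0$. All weights $\zeta_i+\sigma y_i$ are positive.

Now let $V_k=\sum_i(\zeta_i+\sigma y_i)S_{i,k}$, $D_k=\Delta(\tilde p_k)$ and $\bar w_k=(H-I)\tilde p_k$. Then $\zeta^\top\bar w_k=0$, and the norm of $\bar w_k$ lies between two positive multiples of $D_k$. The quantities $w_k$, $\eta_k$, $\delta_k$ and $D_{k+1}$ are all $O(D_k)$. Because $(H_k-H)\mathbf 1=0$, equation (2) gives

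$$
w_k=\bar w_k+O(\vartheta D_k),\qquad g_k=(H-I)\delta_k+O(\vartheta D_k).
$$

The implied constants depend only on $H$ and the agents. Lemma 1 therefore yields

$$
V_{k+1}-V_k\le\Phi(\bar w_k,\eta_k)+O(\vartheta D_k^2).
$$

For small $\vartheta$, the right-hand side is at most a negative multiple of $D_k^2$, and $V_k$ lies between two positive multiples of $D_k^2$. Hence $D_k\le C\varrho^kD_0$.

The increments $\delta_k$ are then summable, so all $\tilde p_{i,k}$ converge to one point. Between updates, $|p_i(t)-p_{i,k}|\le(1+C_{0,i})|w_{i,k}|$, which tends to zero. ∎

*Remark.* Slow drift over a large range is also tolerated. Let $\mathcal H$ be a compact set of matrices, each satisfying the hypotheses of Theorem 1. A finite cover gives common constants $C,\varrho,\vartheta$ on $\mathcal H$. Choose $N$ with $C\varrho^N\le1/2$. If $H_k\in\mathcal H$ and $\|H_{k+1}-H_k\|\le\vartheta/N$ for all $k$, the disagreement at least halves every $N$ updates. These constants may depend on $\mathcal H$, on $T$ and on the agents.

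### Convergence Conditions for Unicycles

For a unicycle we take $q=e^{-\tau}$. Then $w=z(0)$ and, by (4),

$$
\eta=z(\tau)-z(0)=\mathrm j\int_0^\tau b\,e^{\mathrm j\theta}dt. \tag{9}
$$

The distance to the reference does not increase, so we may take $C_0=1$.

We use misalignment measures of the form

$$
m(x,w)=|w|\,f(\text{angle between } w \text{ and } e^{\mathrm j\theta}),
$$

where $f:[0,\pi]\to[0,1]$ is continuous and piecewise smooth, with $f(0)=0$. The function $m(x,\cdot)$ is continuous, and off finitely many rays its gradient has norm $(f^2+f'^2)^{1/2}$. It is therefore 1-Lipschitz if $f^2+f'^2\le1$.

Inequality (5) is trivial if $w=0$ or $\alpha(0)=0$. By scaling, rotation and reflection, we may assume in the next two proofs that $z(0)=1$ and $\alpha_0:=\alpha(0)\in(0,\pi]$. Then $b\ge0$, and $\theta$ is increasing.

**Lemma 2.** *Suppose that (a) $\kappa\ge7/2$ and $M\ge0$, or (b) $\kappa>2$ and $M\ge3$. Then the unicycle is $(e^{-\tau},1)$-aligning for every $\tau>0$.*

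*Proof.* We construct $f$ and $a,\varepsilon>0$ such that $W=|z|^2f(\alpha)^2$ satisfies

$$
\dot W+aW+\frac{1+\varepsilon}{a}\,b^2\le0. \tag{10}
$$

This suffices. With $c=1-e^{-a\tau}$, equation (9), the Cauchy–Schwarz inequality and (10) give

$$
\frac{(1+\varepsilon)|\eta|^2}{c}\le\frac{1+\varepsilon}{a}\int_0^\tau e^{at}b^2dt\le W(0)-\frac{W(\tau)}{1-c},
$$

which is (5) with $\nu=1$.

Put $s=\alpha^2<10$ and $f(\alpha)^2=s/(A(1+Bs))$, with $A,B>0$ chosen below. The condition $f^2+f'^2\le1$ reads

$$
\frac{s}{1+Bs}+\frac1{(1+Bs)^3}\le A. \tag{11}
$$

By (4), $\dot W=|z|^2\big(2f^2\sin^2\alpha+(f^2)'F\big)$. After multiplication by $A(1+Bs)^2/b^2$, inequality (10) becomes

$$
\big[2\kappa+2Ms-a(1+Bs)\big]\frac{\alpha^2}{\sin^2\alpha}\ \ge\ 2\alpha\cot\alpha+2s(1+Bs)+\frac{(1+\varepsilon)A}{a}(1+Bs)^2. \tag{12}
$$

On $(0,\pi)$ we have

$$
\alpha\cot\alpha\le1-\frac s3-\frac{s^2}{45},\qquad
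\frac{\alpha^2}{\sin^2\alpha}\ge1+\frac s3+\frac{s^2}{15}+\frac{2s^3}{189}, \tag{13}
$$

because the omitted Taylor terms are all negative in the first series and all positive in the second.

In case (a), take $A=41/8$, $B=1/10$, $a=2$, and define $\varepsilon>0$ by $(1+\varepsilon)A=5.2$. The left side of (11) increases with $s$ and equals $A$ at $s=10$, so (11) holds. The bracket in (12) is at least $5-s/5>0$. By (13), the left side of (12) minus the right side is at least

$$
\frac25-\frac{29}{75}s+\frac{383}{4500}s^2+\frac{187}{4725}s^3-\frac{2}{945}s^4 .
$$

Using $s^4\le10s^3$ and then $s^3\ge3s-2$, this is at least

$$
0.4-0.39s+0.085s^2+0.018s^3\ \ge\ 0.364-0.336s+0.085s^2 .
$$

The last polynomial has negative discriminant and is therefore positive.

In case (b), take $A=B=a=1$ and $\varepsilon=2(\kappa-2)/121$. Then (11) holds, and the bracket in (12) is at least $2(\kappa-2)+3+5s$. The summand $2(\kappa-2)$ covers the term $\varepsilon(1+s)^2$ on the right. By (13), the remaining difference is at least

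$$
(3+5s)\Big(1+\frac s3+\frac{s^2}{15}\Big)-\Big(3+\frac{10}3s+3s^2\Big)=\frac{s}{15}\,(40-17s+5s^2)\ge0 .
$$

This proves (12) in both cases. ∎

The next lemma treats slowly turning agents.

**Lemma 3.** *There is an absolute constant $M_0\ge900$ with the following property. If $0<\kappa\le2$, $0<\tau\le1$ and $M\ge M_0$, then the unicycle is $(e^{-\tau},\nu)$-aligning for every $\nu\in[0.45\kappa,\,0.5\kappa)$.*

*Proof.* Set

$$
\nu'=\kappa-\nu,\qquad 1+\varepsilon=(\nu'/\nu)^2,\qquad c=\nu'J(\tau),\qquad f(\alpha)=\sin\Big(\min\Big\{\alpha,\frac{\alpha+1}3\Big\}\Big).
$$

Then $\varepsilon>0$, $f^2+f'^2\le1$, $f'\ge1/20$, and $f(\alpha)=\sin\alpha$ on $[0,1/2]$.

Convexity of the exponential gives $J(\tau)\le J(1)\le(1+e^{1-\kappa})/2$. Since $\kappa e^{1-\kappa}\le1$ and $\nu'\le0.55\kappa$, we obtain $c\le0.275(\kappa+1)$. Together with $\nu\ge0.45\kappa$ and $\kappa\le2$, this implies

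$$
1-c\ge\frac{1-\nu}2+\frac18 . \tag{14}
$$

Writing $m_+=m(x^+,1+\nu\eta)$, we must show that

$$
\frac{c\,|\eta|^2}{J(\tau)^2}+\frac{m_+^2}{1-c}\le f(\alpha_0)^2. \tag{15}
$$

Let $P=\int_0^\tau\alpha\,dt$ and $Q=\int_0^\tau\alpha^3dt$. Hölder's inequality gives $P^3\le Q$. By (4), the total turn $\Theta=\theta(\tau)-\theta(0)$ satisfies

$$
\Theta=\kappa P+MQ\le\alpha_0-\alpha(\tau)+P. \tag{16}
$$

*Case 1: $\alpha_0\le1/30$.* Here $f(\alpha_0)=b(0)$. We prove that $|\eta|\le J(\tau)b(0)$ and $m_+\le(1-c)b(0)$, which together give (15).

From $\dot\alpha\le\alpha$ we get $\alpha\le e\alpha_0<0.091$, and then $1\le|z|\le1.009$ by (4). Hence

$$
|b-\alpha|\le0.01\alpha\le0.03\alpha_0,\qquad P\le3\alpha_0,\qquad\Theta\le4\alpha_0 . \tag{17}
$$

Differentiating $b=\operatorname{Im}(e^{-\mathrm j\theta}z)$ gives

$$
\dot b=(1-\kappa)b-E,\qquad E=|z|\cos\alpha\,\big[M\alpha^3-\kappa(\tan\alpha-\alpha)\big]\ge\tfrac12M\alpha^3,
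$$

where we used $\tan\alpha-\alpha\le\alpha^3/2$. Thus $b(t)\le e^{(1-\kappa)t}b(0)$, and (9) yields $|\eta|\le J(\tau)b(0)$.

The vector $1+\nu\eta$ is a convex combination of $z(0)$ and $z(\tau)$. These two vectors make the angles $\alpha_0-\Theta$ and $\alpha(\tau)$ with the final heading, and both angles lie in $[-1/2,1/2]$. Therefore $m_+=|b_+|$, where $b_+=\operatorname{Im}\big(e^{-\mathrm j\theta(\tau)}(1+\nu\eta)\big)$. Since $1+\nu\eta=z(\tau)-(1-\nu)\eta$, equation (9) gives

$$
b_+=b(\tau)-(1-\nu)\int_0^\tau b\,dt+R,\qquad
R=(1-\nu)\int_0^\tau b(t)\big[1-\cos(\theta(\tau)-\theta(t))\big]dt\ge0 . \tag{18}
$$

We first bound $b_+$ from above. For $t\le\tau$,

$$
e^{(1-\kappa)t}-(1-\nu)J(t)=1-\nu'J(t)\ge1-c\ge\tfrac18 .
$$

Variation of constants therefore gives

$$
b(\tau)-(1-\nu)\int_0^\tau b\,dt=(1-c)b(0)-\int_0^\tau\big[1-\nu'J(\tau-t)\big]E(t)\,dt\le(1-c)b(0)-\frac{MQ}{16}.
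$$

By (16), (17) and $M\ge900$,

$$
R\le P\Theta^2\le8P^3+2P(MQ)^2\le8Q+24\alpha_0^2MQ\le\frac{MQ}{16}.
$$

Hence $b_+\le(1-c)b(0)$.

For the lower bound, note that $\alpha(t)$ is monotone, since it solves an autonomous scalar equation. If it is nondecreasing, then $P\le\alpha(\tau)$. Otherwise $F(\alpha(t))\le0$. As $F$ is concave on $[0,\pi/2]$ with $F(0)=0$, we then have $F'(\alpha(t))\le0$. Thus $\ddot\alpha=F'F\ge0$, and $P\le(\alpha_0+\alpha(\tau))/2$. In both cases $P-\alpha(\tau)\le\alpha_0/2$, so (17) gives

$$
\int_0^\tau b\,dt-b(\tau)\le0.56\,\alpha_0\le\tfrac58\,b(0).
$$

By (18) and (14), $-b_+\le\frac58(1-\nu)b(0)\le(1-c)b(0)$. This completes Case 1.

*Case 2: $\alpha_0>1/30$.* Since $M\ge900$, we have $F(\alpha_0)<0$, so $\alpha$ decreases. Put $f_\tau=f(\alpha(\tau))$. We use the bounds

$$
|\eta|\le e\min\{P,\tau\},\qquad \tau/e\le J(\tau)\le e\tau,\qquad \tau f_\tau^2\le\tau\alpha(\tau)\le P,
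$$

of which the first follows from (9) and $|z|\le e$.

The first term of (15) equals $\nu'|\eta|^2/J(\tau)$ and is at most $1.1e^3P$. For the second term, the Lipschitz property gives

$$
m_+\le|z(\tau)|f_\tau+|\eta|\le f_\tau+2|\eta|,
$$

so $m_+^2\le f_\tau^2+4e(1+e)P$. By (14), $1/(1-c)\le\min\{8,\,1+8c\}$, and $c\le1.1e\tau$. Altogether, the left side of (15) is at most $f_\tau^2+C_1P$ with an absolute constant $C_1$.

On the other hand,

$$
f(\alpha_0)^2-f_\tau^2\ge\frac{\sin(1/30)}{20}\,\big(\alpha_0-\alpha(\tau)\big).
$$

It thus suffices to show that $(\alpha_0-\alpha(\tau))/P\to\infty$ as $M\to\infty$, uniformly in $\kappa$, $\tau$ and $\alpha_0$.

If $\alpha(\tau)\ge1/60$, then $Q\ge P/3600$, and by (16) the ratio is at least $M/3600-1$. Otherwise $\alpha_0-\alpha(\tau)\ge1/60$, while (16) gives $MP^3\le MQ\le2\pi$. The ratio is then at least $(M/2\pi)^{1/3}/60$. Hence (15) holds for all $M$ above an absolute constant. ∎

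**Theorem 2.** *Consider $n$ unicycles with the controller (3), an update interval $T>0$, and an admissible matrix $H$. Suppose that each agent $i$ satisfies at least one of the following conditions:*

- *(a) $K_{\omega,i}\ge\frac72K_{v,i}$;*
- *(b) $K_{\omega,i}>2K_{v,i}$ and $M_i\ge3$;*
- *(c) inequality (1) holds, $K_{v,i}T\le1$, and $M_i\ge M_0$.*

*Then the formation is achieved exponentially for $H_k=H$, and also for all row-stochastic sequences that stay sufficiently close to $H$.*

*Proof.* Under (a) or (b), Lemma 2 gives $\Gamma_i=1$, and $(1-h_{ii})\Gamma_i<1$ because $h_{ii}>0$. Under (c), we may assume $\kappa_i\le2$, since otherwise (b) holds. With $q_i=e^{-K_{v,i}T}$, inequality (1) reads

$$
(1-h_{ii})(1-q_i+2q_i/\kappa_i)<1 .
$$

Lemma 3, with $\nu_i$ close enough to $\kappa_i/2$, then gives $(1-h_{ii})\Gamma_i<1$. The claim follows from Theorem 1. ∎

### Divergence on Directed Rings

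**Theorem 3.** *Consider identical unicycles with the controller (3) and any $M\ge0$. Let $T>0$ and $h\in(0,1)$ satisfy*

$$
(1-h)\Big[1+\Big(\frac{2K_v}{K_\omega}-1\Big)e^{-K_vT}\Big]>1. \tag{19}
$$

*Let $H_k=H$ be the directed ring with $h_{ii}=h$ and $h_{i,i+1}=1-h$, where indices are taken modulo $n$. Then, for every sufficiently large $n$, there are initial states with arbitrarily small disagreement from which $\Delta(\tilde p_k)$ grows exponentially.*

*Proof.* Put $q=e^{-\tau}$, $\ell=1-h$ and $J=J(\tau)$. For an initial heading error $\alpha$, let $\Theta(\alpha)$ be the total turn during one interval, and let $G(\alpha)=z(\tau)/z(0)$. Both functions are smooth near zero, and linearizing (4) gives

$$
\Theta(\alpha)=\kappa J\alpha+O(\alpha^2),\qquad G(\alpha)=1+\mathrm jJ\alpha+O(\alpha^2).
$$

Define

$$
\Lambda(\alpha,\phi)=1+\ell\,(e^{\mathrm j\phi}-1)\big(1-qG(\alpha)\big).
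$$

Since $\Lambda(\alpha,0)=1$ and $\kappa J>0$, the implicit function theorem solves $\Theta(\alpha)=\arg\Lambda(\alpha,\phi)$ for small $\phi$, with

$$
\alpha(\phi)=\frac{\ell(1-q)}{\kappa J}\,\phi+O(\phi^2).
$$

Along this solution,

$$
\Lambda=1+\mathrm j\ell(1-q)\phi+\ell(1-q)\Big(\frac{\ell q}{\kappa}-\frac12\Big)\phi^2+O(\phi^3),
$$

and hence

$$
|\Lambda|^2=1+\ell(1-q)\Big[\ell\Big(1-q+\frac{2q}\kappa\Big)-1\Big]\phi^2+O(\phi^3).
$$

The bracket is positive by (19). Thus $|\Lambda|>1$ for $\phi=2\pi/n$ and all large $n$.

Start the agents at $\tilde p_{i,0}=R_0e^{\mathrm ji\phi}$ with any $R_0>0$, and give each of them the heading error $\alpha(\phi)$. By (2), $w_{i,0}=\ell(e^{\mathrm j\phi}-1)\tilde p_{i,0}$. During the first interval, agent $i$ moves by $(1-qG)w_{i,0}$, so $\tilde p_1=\Lambda\tilde p_0$ and $w_1=\Lambda w_0$. Every heading has turned by $\Theta=\arg\Lambda$, so all heading errors again equal $\alpha(\phi)$ after the update. By induction, $\tilde p_k=\Lambda^k\tilde p_0$. ∎

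### Exact Thresholds

For identical unicycles and $h\in[0,1)$, call a tuning $(K_v,K_\omega,M,T)$ *$h$-universal* if the formation is achieved exponentially for every $n$ and every constant admissible $H$ whose diagonal entries are at least $h$.

**Corollary 1.**

1. *Let $M\ge3$ and $T>0$. The tuning is $0$-universal if $K_\omega>2K_v$, and it is not if $K_\omega<2K_v$.*
2. *Let $M=0$ and $T>0$. The tuning is $0$-universal if $K_\omega\ge\frac72K_v$, and it is not if $K_\omega<2K_v$.*
3. *Let $M\ge M_0$, $h\in(0,1)$, $K_\omega<2K_v$ and $0<T\le1/K_v$. The tuning is $h$-universal if $T>T^*$, and it is not if $T<T^*$, where*

$$
T^*=\frac1{K_v}\ln\Big(\frac{1-h}{h}\cdot\frac{2K_v-K_\omega}{K_\omega}\Big).
$$

*Proof.* The positive statements in parts 1 and 2 are cases (b) and (a) of Theorem 2. If $K_\omega<2K_v$, the bracket in (19) exceeds one, so Theorem 3 applies to rings with a sufficiently small self-weight. In part 3, $T>T^*$ implies (1) whenever $h_{ii}\ge h$, so case (c) of Theorem 2 applies. Finally, $T<T^*$ is equivalent to (19). ∎

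*Remark.* The ratio two can be read off a single tracking transient. For a fixed reference, $\kappa>1$ and $\alpha(0)\ne0$, system (4) shows that $\rho$ decays like $e^{-t}$ and $|\alpha|$ like $e^{-(\kappa-1)t}$. The path curvature $|\omega/v|$ therefore scales as $\rho^{\kappa-2}$. The path straightens on arrival if $\kappa>2$, and it bends ever more sharply if $\kappa<2$.

## VI. Comparison with Earlier Bounds and Simulations

Theorem 1 of [1] guarantees convergence for intervals longer than

$$
\frac1{\check\lambda}\ln\frac{2\hat C}{(1+\mu)^{1/L}-1}.
$$

Here $\hat C\ge1$ and $\check\lambda$ are the overshoot constant and the rate of tracking, and every product of $L$ consecutive channel matrices contracts disagreement by the factor $1-\mu$.

For identical unicycles, $\check\lambda\le K_v$. On a directed ring, contraction requires $L\ge\lfloor n/2\rfloor$, since otherwise two rows of $H^L$ have disjoint supports. As $(1+\mu)^{1/L}-1\le1/L$, the bound above is at least $K_v^{-1}\ln(n-1)$. Likewise, the geometry-aware condition of [1] tolerates a relative deviation from the segment of at most $1/(n-1)$. For the same controller on a constant channel, Theorem 2(a) permits every $T>0$ and every $n$. Theorem 3 does not conflict with [1], because its ring size is chosen after $T$.

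We report no new simulations, but (1) can be evaluated at the parameters used in [1]. We take the mean gain $K_v=2$ and, since the weights are not stated there, the nominal self-weight $h=1/2$. Then (1) becomes $K_\omega>4/(1+e^{2T})$.

| Experiment in [1] | $T$ | Mean $K_\omega$ | Threshold from (1) | Reported outcome |
|---|---|---|---|---|
| First | 0.1 s | 2.5 | 1.80 | converges |
| Second | 0.1 s | 1.5 | 1.80 | diverges |
| Third | 1 s | 1.5 | 0.48 | converges |

The threshold separates the three outcomes correctly. This agreement is only indicative: the experiments use six agents, time-varying weights and $M=0$ at low gain ratios, so our theorems do not apply to them.

## VII. Conclusion

We derived conditions for sampled OTA formation control on constant rooted networks that do not involve the size or the mixing rate of the network. For unicycles with cubic steering coefficient $M\ge3$, the gain ratio two is the exact threshold for convergence on all such networks, at every update interval. Below this ratio, for $K_vT\le1$ and $M\ge M_0$, inequality (1) gives the exact trade-off between steering, self-weight and communication rate. Equality at the thresholds is not decided.

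For the unmodified controller of [1], the critical ratio lies in $[2,7/2]$, and its value remains open. The constant $M_0$ produced by our proof is very large, and we have not tried to optimize it. It is also open whether (1) remains sufficient for slowly turning agents when $K_vT>1$.

## References

[1] M. Epp, F. Molinari, and J. Raisch, "Over-the-air consensus-based formation control of heterogeneous agents: Communication-rate and geometry-aware convergence guarantees," arXiv:2603.10245, 2026.

[2] F. Molinari and J. Raisch, "Efficient consensus-based formation control with discrete-time broadcast updates," in *Proc. IEEE Conference on Decision and Control*, pp. 4172–4177, 2019.

[3] T. Borzone, I.-C. Morărescu, M. Jungers, M. Boc, and C. Janneteau, "Hybrid framework for consensus in fleets of non-holonomic robots," in *Proc. American Control Conference*, pp. 4299–4304, 2018.

[4] Z. Lin, B. Francis, and M. Maggiore, "Necessary and sufficient graphical conditions for formation control of unicycles," *IEEE Transactions on Automatic Control*, vol. 50, no. 1, pp. 121–127, 2005.

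[5] A. Roza, M. Maggiore, and L. Scardovi, "A smooth distributed feedback for global rendezvous of unicycles," arXiv:1605.07982, 2016.

[6] J. A. Marshall, M. E. Broucke, and B. A. Francis, "Pursuit formations of unicycles," *Automatica*, vol. 42, no. 1, pp. 3–12, 2006.

[7] Z. Qu and M. A. Simaan, "Modularized design for cooperative control and plug-and-play operation of networked heterogeneous systems," *Automatica*, vol. 50, no. 9, 2014.

[8] A. V. Proskurnikov and M. Mazo Jr., "Simple synchronization protocols for heterogeneous networks: Beyond passivity," *IFAC-PapersOnLine*, vol. 50, no. 1, 2017.

[9] E. Seneta, *Non-Negative Matrices and Markov Chains*, 2nd ed. New York: Springer, 2006.
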